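# On Combining Feasibility, Descent and BFGS Updates in Nonconvex Inequality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

Abbreviated title: Feasibility, Descent and BFGS Updates

**Abstract.** Convergence theory for line search Sequential Quadratic Programming (SQP) usually assumes that the quasi-Newton matrices stay bounded and become accurate. We remove these assumptions for the feasible SQP algorithms of Panier and Tits. The matrices are generated by Powell's damped BFGS formula, and the update is omitted when the observed curvature is negative. Suppose that the gradients are locally Lipschitz, the feasible level set is bounded and the active constraint gradients are linearly independent. Then, with suitable multiplier estimates and without convexity, some accumulation point is a Karush-Kuhn-Tucker point. An example shows that this can fail if the update is never omitted. For a specified subclass of the algorithms, which also omits updates on steps far from tangential, we obtain a rate. If the data are $C^3$ and the iterates tend to a point satisfying second order sufficiency with strict complementarity, then the matrices and their inverses are bounded, the iterates converge two-step superlinearly, and the objective values converge one-step superlinearly. The initial point need not be near the solution, and any positive definite initial matrix is allowed.

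**Key words:** constrained optimization, sequential quadratic programming, feasibility, BFGS update, global convergence, superlinear convergence.

**AMS(MOS) subject classifications:** 90C30, 90C53, 90C55, 65K10.

## 1. Introduction

This paper is concerned with the problem

$$(P)\qquad \min\ f(x)\quad\text{s.t. } x\in X=\{x\in\mathbb R^n \mid g_j(x)\le 0,\ j=1,\dots,m\},$$

whose data are smooth but need not be convex. At an iterate $x_k$, an SQP method solves a quadratic program built on a positive definite estimate $H_k$ of the Hessian of the Lagrangian. The usual way to generate $H_k$ is Powell's damped BFGS formula [20].

The usual convergence theorems do not analyze this formula. Following Han [11], they assume that $\{H_k\}$ is bounded. To obtain a rate, they also assume uniform positive definiteness and a projected form of the Dennis-Moré condition [9]; see the survey [3]. This is the case for the feasible descent algorithms of Panier and Tits [18] and of Lawrence and Tits [13]. Powell's own R-superlinear result [21] presupposes convergence with unit steps and bounds on the matrices. These hypotheses concern the output of the algorithm, and they hide a real difficulty: even without constraints, the BFGS method can fail on nonconvex functions [7], [8], [10], [16].

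Such hypotheses have been avoided in several other settings. Convex problems are treated in [1], [4], [19] without constraints, in [12] with linear equality constraints, and in [2] by an interior point method. For nonlinear equality constraints there are results on reduced Hessian methods [5], [17] and on augmented Lagrangian updates [6]. For nonconvex problems, the closest work is the cautious update of Li and Fukushima [14], carried over to equality constrained SQP in [15]. There a step $s$ with gradient difference $y$ is discarded unless $\langle s,y\rangle/\|s\|^2$ exceeds a threshold tied to a measure of optimality. This keeps $\|y\|^2/\langle s,y\rangle$ bounded away from stationary points, and so restores the argument used in the convex case.

We show that the algorithms of [18] converge globally with no control of this ratio. To keep their iterates feasible, they tilt the SQP direction toward a feasible descent direction. Near a point that is not a Karush-Kuhn-Tucker (KKT) point, the tilt forces the SQP direction to zero. The particular search arc of [18] then makes $y_k$ negligible compared with $H_ks_k$. In this situation a damped update with $\langle s_k,y_k\rangle\ge0$ *decreases* the trace of $H_k$. Failure to approach a KKT point thus requires unbounded matrices and also prevents them from growing.

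Assuming a bounded feasible level set and linearly independent active gradients, we obtain three results.

(i) With suitable multiplier estimates, omitting the update when $\langle s_k,y_k\rangle<0$ is enough to guarantee a KKT accumulation point. On convex problems Powell's update can be used exactly as in [20], and the objective values tend to the optimal value.

(ii) For a specified choice of tilt and multipliers, and $C^3$ data, convergence to a point satisfying second order sufficiency with strict complementarity is two-step superlinear. This is the conclusion of [18, Theorem 3.7], without its three hypotheses on $H_k$. In general it uses a threshold in the curvature test, in the spirit of the update criterion of Nocedal and Overton [17]. If the Hessian of the Lagrangian is positive definite at the limit, the threshold can be set to zero, and the rate is then one-step superlinear.

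(iii) If Powell's update is applied at every step, the iterates can converge to a nonstationary point.

The algorithms are defined in Section 2, and the results are stated in Section 3. Section 4 comments on implementation and presents the counterexample. Section 5 lists what remains open. All proofs are collected in an appendix.

## 2. A class of algorithms

Norms are Euclidean unless otherwise indicated, $L(x,\mu)=f(x)+\sum_j\mu_jg_j(x)$, and $I(x)=\{j\mid g_j(x)=0\}$. The case $m=0$ is allowed. We make three standing assumptions.

**A1.** The initial point $x_0$ is feasible and $X_0=\{x\in X\mid f(x)\le f(x_0)\}$ is bounded.

**A2.** The functions $f,g_1,\dots,g_m$ have locally Lipschitz gradients on $\mathbb R^n$.

**A3.** At each $x\in X$ the gradients $\nabla g_j(x)$, $j\in I(x)$, are linearly independent.

As in [18], an algorithm in the class is specified by two maps. The first, $d^1:X\to\mathbb R^n$, is continuous and vanishes at KKT points. At all other points it satisfies

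$$\langle\nabla f(x),d^1(x)\rangle<0,\qquad \langle\nabla g_j(x),d^1(x)\rangle<0\quad\forall j\in I(x).\tag{2.1}$$

The second, $\rho:\mathbb R^n\to[0,1]$, equals one outside a bounded set, has a positive lower bound outside each neighborhood of the origin, and satisfies $\rho(d^0)=O(\|d^0\|^2)$.

The example of $d^1(x)$ given in [18] is the solution of

$$\min_{d^1}\ \tfrac12\|d^1\|^2+\max\Big\{\langle\nabla f(x),d^1\rangle;\ \max_j\{g_j(x)+\langle\nabla g_j(x),d^1\rangle\}\Big\}.\tag{2.2}$$

Let $-\omega(x)$ be the value of the maximum at the solution. There are weights $\kappa_0,\dots,\kappa_m\ge0$, with sum one and supported on the terms attaining the maximum, such that

$$d^1+\kappa_0\nabla f+\sum_{j\ge1}\kappa_j\nabla g_j=0,\qquad \omega=\|d^1\|^2+\sum_{j\ge1}\kappa_j|g_j|.\tag{2.3}$$

They provide the multiplier estimate

$$\lambda_j(x)=\kappa_j/\max\{\kappa_0,\omega(x)\},\qquad j=1,\dots,m.\tag{2.4}$$

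This estimate is bounded on $X_0$. Indeed, if $\kappa_0$ and $\omega$ both tended to zero along a sequence, (2.3) would contradict A3 in the limit.

Steps 1 and 2 below are those of [18, Algorithm 2.1]. Step 3 specifies the update, which that algorithm leaves open.

**Algorithm 2.1**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\tau\in(2,3)$, $\bar C>0$, $\eta\ge0$.

*Data.* $x_0\in X$ and a symmetric positive definite $H_0$.

*Step 0. Initialization.* Set $k=0$.

*Step 1. Search arc.*

i. Let $d_k^0$, with multiplier vector $\mu_k$, solve

$$\min_{d^0}\ \tfrac12\langle d^0,H_kd^0\rangle+\langle\nabla f(x_k),d^0\rangle\quad\text{s.t. } g_j(x_k)+\langle\nabla g_j(x_k),d^0\rangle\le0\ \ \forall j.\tag{2.5}$$

Stop if $d_k^0=0$.

ii. With $d^1_k=d^1(x_k)$ and $\rho_k=\rho(d_k^0)$, put $d_k=(1-\rho_k)d_k^0+\rho_kd_k^1$.

iii. Consider the quadratic program

$$\begin{aligned}\min_{\tilde d}\ \ &\tfrac12\langle d_k+\tilde d,H_k(d_k+\tilde d)\rangle+\langle\nabla f(x_k),d_k+\tilde d\rangle\\ \text{s.t. }\ &g_j(x_k+d_k)+\langle\nabla g_j(x_k),\tilde d\rangle\le-\|d_k\|^\tau\ \ \forall j.\end{aligned}\tag{2.6}$$

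If it has a solution of norm less than $\min\{\|d_k\|,\bar C\}$, the correction is *accepted*: let $\tilde d_k$ be that solution and $\tilde\mu_k$ a multiplier vector. Otherwise put $\tilde d_k=0$ and $\tilde\mu_k=0$.

*Step 2. Arc search.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $x_k+td_k+t^2\tilde d_k$ belongs to $X$ and

$$f(x_k+td_k+t^2\tilde d_k)\le f(x_k)+\alpha t\langle\nabla f(x_k),d_k\rangle.\tag{2.7}$$

*Step 3. Updates.* Put $s_k=t_kd_k+t_k^2\tilde d_k$ and $x_{k+1}=x_k+s_k$. Select a multiplier estimate $\lambda_k\ge0$ and compute

$$y_k=\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k),\qquad N_k=\sum_j\lambda_{k,j}|\langle\nabla g_j(x_k),s_k\rangle|.$$

If the test

$$\langle s_k,y_k\rangle\ge\eta N_k^{4/3}\tag{2.8}$$

fails, put $H_{k+1}=H_k$. Otherwise perform Powell's update

$$H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{\langle s_k,H_ks_k\rangle}+\frac{r_kr_k^T}{\langle s_k,r_k\rangle},\qquad r_k=\theta_ky_k+(1-\theta_k)H_ks_k,\tag{2.9}$$

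where $\theta_k$ is the largest number in $[0,1]$ for which $\langle s_k,r_k\rangle\ge0.2\langle s_k,H_ks_k\rangle$. Increase $k$ by one and return to Step 1. □

For $\eta=0$, or for $m=0$, (2.8) only tests the sign of the curvature. We consider three rules for $\lambda_k$.

**M1.** $\{\lambda_k\}$ is any bounded sequence, for instance $\lambda_k=\lambda(x_k)$.

**M2.** $\lambda_k=\tilde\mu_k$ if the correction is accepted and $t_k=1$, and $\lambda_k=\mu_k$ otherwise.

**M3.** $\lambda_k=\mu_k$ for all $k$, as in [20].

## 3. Convergence results

### 3.1. Global convergence

Formula (2.9) preserves positive definiteness. By [18, Propositions 3.1 and 3.2], $d_k^0=0$ exactly when $x_k$ is a KKT point, and otherwise the arc search terminates. Those propositions concern a single iteration and use no bound on $\{H_k\}$. From now on we suppose that the algorithm does not stop.

The scaled step $w_k=s_k/t_k$ is a convex combination of three directions. Put $D_k=d_k+\tilde d_k$. Let $b_k=t_k$ if the correction is accepted and $b_k=0$ otherwise. Then

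$$w_k=a_kd_k^0+b_kD_k+c_kd_k^1,\qquad a_k=(1-b_k)(1-\rho_k),\quad c_k=(1-b_k)\rho_k.\tag{3.1}$$

We associate with it the multiplier vector $\bar\mu_k=a_k\mu_k+b_k\tilde\mu_k$. The first proposition holds for arbitrary positive definite matrices $H_k$.

**Proposition 3.1.** Suppose that a subsequence of $\{x_k\}$ converges to a point that is not a KKT point. Along this subsequence $d_k^0\to0$, $w_k\to0$, and

$$\liminf\frac{\|H_kw_k\|}{1+\|\bar\mu_k\|}>0,\qquad \liminf\frac{\|H_kd_k^0\|}{1+\|\mu_k\|}>0.\tag{3.2}$$

□

The second describes the update when the gradient difference is small.

**Proposition 3.2.** If the update (2.9) is performed, $\langle s_k,y_k\rangle\ge0$ and $\|y_k\|\le0.1\|H_ks_k\|$, then $\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k$. □

Together they give the first main result.

**Theorem 3.3.** Let A1–A3 hold and let $\eta\ge0$.

(i) Under rule M1 or M2, some accumulation point of $\{x_k\}$ is a KKT point of $(P)$.

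(ii) If $f,g_1,\dots,g_m$ are convex, then under any of M1–M3 every accumulation point is a global minimizer of $(P)$. □

On a convex problem, the test (2.8) with $\eta=0$ always holds. Part (ii) therefore covers Algorithm 2.1 of [18] combined with the update of [20], with no change to either.

**Proposition 3.4.** Let an accumulation point $x^*$ be a strict local minimizer, and suppose that no other KKT point has objective value $f(x^*)$. Then $x_k\to x^*$. □

### 3.2. Rate of convergence

For the rate we keep A1 and A3 and add the following assumptions.

**A2′.** The functions $f,g_1,\dots,g_m$ are of class $C^3$.

**A4.** The direction $d^1$ is given by (2.2), $\lambda_k=\lambda(x_k)$ is given by (2.4), and $\rho(d^0)\ge\underline\rho\min\{1,\|d^0\|^{11/5}\}$ for some $\underline\rho>0$.

**A5.** The iterates converge to a KKT point $x^*$ satisfying second order sufficiency with strict complementarity. That is, its multiplier satisfies $\mu_j^*>0$ for $j\in I^*:=I(x^*)$, and $W=\nabla^2_{xx}L(x^*,\mu^*)$ is positive definite on the subspace orthogonal to $\nabla g_j(x^*)$, $j\in I^*$.

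**A6.** Either $\eta>0$, or $W$ is positive definite on $\mathbb R^n$.

Assumption A4 only selects members of the class. It allows $\rho(d^0)=\min\{1,\|d^0\|^\nu\}$ for $2\le\nu\le2.2$. In A6, any positive value of $\eta$ will do.

Let $R(x)$ be the matrix with columns $\nabla g_j(x)$, $j\in I^*$, and put $R_*=R(x^*)$. By A5 we can fix $\gamma\ge0$ such that

$$G_*=W+\gamma R_*R_*^T$$

is positive definite. We take $\gamma=0$ if $\eta=0$. This matrix is used only in the analysis.

**Proposition 3.5.** Under A1, A2′ and A3–A6, the sequences $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded. Along the iterations at which the update is performed, $\|(H_k-G_*)s_k\|=o(\|s_k\|)$. If $\eta=0$, the update is performed for all large $k$. □

The standard argument for such a result [4] first proves linear convergence from a positive fraction of good search directions. That argument is not available here. An ill-conditioned $H_k$ may cause the correction to be rejected, and feasibility may then force $t_k\to0$ even along good directions. We first prove a weak bound on $\|H_k\|$ in terms of the objective gap. We then use it to bound the length of the relevant part of the path.

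**Theorem 3.6.** Under A1, A2′ and A3–A6, $t_k=1$ for all large $k$, and

$$\lim_{k\to\infty}\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}=0,\qquad \lim_{k\to\infty}\frac{\|x_{k+2}-x^*\|}{\|x_k-x^*\|}=0.$$

If $\eta=0$ (so that $W$ is positive definite), then also $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. □

For example, suppose that $X_0$ contains a single KKT point, and that it satisfies second order sufficiency with strict complementarity. The convergence required in A5 then follows from Theorem 3.3 and Proposition 3.4, for every $H_0$.

## 4. Implementation and a counterexample

Step 3 requires no evaluations or subproblems beyond those of [18]. The matrices are never reset or regularized. Our results concern Algorithm 2.1 as stated. The FSQP code described in [18] uses variants of $d^1$, $\rho$ and (2.6) that are not analyzed here, and we report no numerical experiments.

Theorem 3.3(i) needs both the tilt and the sign test. For the tilt, take $m=0$ and $\rho\equiv0$. In Dai's example [8], the BFGS iterates are bounded and stay away from stationary points, and every unit step is an exact line minimizer. Thus $\langle s_k,y_k\rangle=\langle s_k,H_ks_k\rangle$, and neither damping nor (2.8) intervenes. For small $\alpha$, the untilted algorithm reproduces that sequence. The next result shows that the sign test is needed.

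**Proposition 4.1.** Let $n=2$, $m=0$ and $d^1=-\nabla f$, and let $\rho(d^0)=O(\|d^0\|^\nu)$ with $\nu\in[2,4]$. Delete the test (2.8), so that (2.9) is applied at every step. For any values of the parameters there exist $f$, $x_0$ and $H_0$, satisfying A1 and A2, such that $x_k\to0$ and $\nabla f(0)\ne0$. The function $f$ is of class $C^i$ for every integer $i<\nu$. □

With $\nu=2$, this applies to every map $\rho$ in the class.

## 5. Concluding remarks

The tilt and the correction were introduced in [18] to reconcile feasibility with fast local convergence. We have seen that, together with a curvature test, they also make the usual hypotheses on the BFGS matrices unnecessary.

Several questions remain. For nonconvex problems, Theorem 3.3 provides one KKT accumulation point, as does the result of [14] without constraints. We have not shown that every accumulation point is a KKT point. Rule M3 is covered only for convex problems, and the rate is proved only for the estimate (2.4). Finally, we do not know whether the rate remains superlinear when $\eta=0$ and $W$ is not positive definite.

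## Appendix. Proofs

We drop the index $k$ when possible and write a subscript $+$ for $k+1$. Functions without an argument are evaluated at $x_k$. The notation $A\lesssim B$ means that $A\le CB$ for all large $k$ under consideration, where $C$ denotes a positive constant independent of $k$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Put

$$\|p\|_H^2=\langle p,Hp\rangle,\qquad\delta^0=-\langle\nabla f,d^0\rangle,\qquad\delta=-\langle\nabla f,d\rangle,\qquad\Delta=f(x)-f(x_+).$$

Then $\Delta\ge\alpha t\delta$, and $\sum_k\Delta_k<\infty$ by A1. The directions $d_k$ are bounded because $\rho=1$ for large $d^0$. Also $\|D\|\le2\|d\|$ and $(1-t)\|d\|\le\|w\|\le2\|d\|$.

The optimality conditions of (2.5) give

$$Hd^0+\nabla f+\sum_j\mu_j\nabla g_j=0,\qquad\delta^0=\|d^0\|_H^2+\sum_j\mu_j|g_j|.\tag{A.1}$$

In terms of $D$, the constraints of (2.6) read $\langle\nabla g_j,D\rangle\le|g_j|+\pi_j$, where

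$$\pi_j=g_j+\langle\nabla g_j,d\rangle-g_j(x+d)-\|d\|^\tau=O(\|d\|^2).$$

Hence, if the correction is accepted,

$$HD+\nabla f+\sum_j\tilde\mu_j\nabla g_j=0,\qquad-\langle\nabla f,D\rangle=\|D\|_H^2+\sum_j\tilde\mu_j(|g_j|+\pi_j).\tag{A.2}$$

Combining (3.1), (A.1), (A.2) and $\langle d^1,Hd^1\rangle\ge0$ gives the basic inequality

$$\langle d^1,Hw\rangle\ge-(1-c)\langle\nabla f,d^1\rangle-\sum_j\bar\mu_j\langle\nabla g_j,d^1\rangle.\tag{A.3}$$

**Proof of Proposition 3.1.**

Let $\bar x$ be the limit, and consider only indices in the subsequence. By (2.1) and continuity there is $\sigma>0$ such that, for large $k$,

$$\langle\nabla f,d^1\rangle\le-\sigma,\qquad\langle\nabla g_j,d^1\rangle\le-\sigma\quad\forall j\in I(\bar x).$$

We first show that $d^0\to0$, following the proof of [18, Proposition 3.3]. Otherwise $\rho\ge\rho'>0$ on a further subsequence, and there $\delta\ge\rho'\sigma$. For $u\in[0,1]$ and $x(u)=x+ud+u^2\tilde d$ we then have

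$$f(x(u))\le f-u\delta+Cu^2,\qquad g_j(x(u))\le-u\rho'\sigma+Cu^2\quad\forall j\in I(\bar x).$$

For the other indices, $g_j(x(u))\le\frac12g_j(\bar x)+Cu$. So $t$ and $\Delta$ are bounded away from zero on that subsequence, which is impossible.

Thus $d^0\to0$, and therefore $\rho$, $c$, $d$, $D$ and $w$ tend to zero. For large $k$, the constraints with $j\notin I(\bar x)$ are inactive in both quadratic programs, so their multipliers vanish. Now (A.3) and (A.1) yield

$$\langle d^1,Hw\rangle\ge\sigma(1-c+\|\bar\mu\|_1),\qquad\langle d^1,Hd^0\rangle\ge\sigma(1+\|\mu\|_1).$$

Since $d^1$ is bounded, (3.2) follows. □

**Proof of Proposition 3.2.**

Since $\langle s,y\rangle\ge0$, we have $\theta\ge0.8$. Hence $\|r\|\le0.3\|Hs\|$, and

$$\operatorname{tr}H_+-\operatorname{tr}H=\frac{\|r\|^2}{\langle s,r\rangle}-\frac{\|Hs\|^2}{\langle s,Hs\rangle}\le\Big(\frac{0.09}{0.2}-1\Big)\frac{\|Hs\|^2}{\langle s,Hs\rangle}<0.\qquad□$$

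**Proof of Theorem 3.3.**

Suppose that no accumulation point is a KKT point. By A1, every subsequence has a further subsequence to which Proposition 3.1 applies. Its conclusions therefore hold along the whole sequence. Thus $d_k^0\to0$ while $\|H_kd_k^0\|\gtrsim1$. We reach a contradiction by showing that $T_k=\operatorname{tr}H_k$ is bounded.

For large $k$ we have $\rho\le\frac12$. If $b<1$, then $b\le\beta$, so $a\ge(1-\beta)/2$ and $\|\mu\|\lesssim\|\bar\mu\|$. If $b=1$, then $\bar\mu=\tilde\mu$. Under M1 or M2 it follows that $\|\lambda\|\lesssim1+\|\bar\mu\|$. By A2 and (3.2),

$$\frac{\|y\|}{\|Hs\|}\lesssim\frac{(1+\|\bar\mu\|)\|w\|}{\|Hw\|}\lesssim\|w\|\to0.$$

By Proposition 3.2, $T_k$ is eventually nonincreasing. This proves (i).

Now let the problem be convex and let M3 be used. The argument just given covers the iterations with $b<1$ or $y=0$. Consider an update with $b=1$ and $y\ne0$. Cocoercivity of the gradient of the convex function $L(\cdot,\mu)$ on bounded sets gives $\|y\|^2\lesssim(1+\|\mu\|)\langle s,y\rangle$. The map $p\mapsto\|p\|^2/\langle s,p\rangle$ is convex on $\{p\mid\langle s,p\rangle>0\}$, so

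$$T_+-T\le\theta\Big(\frac{\|y\|^2}{\langle s,y\rangle}-\frac{\|Hs\|^2}{\langle s,Hs\rangle}\Big)\le C(1+\|\mu\|)-0.8\frac{\|Hw\|}{\|w\|}.$$

The last quotient tends to infinity. Since $t=1$, we have $\|d^0\|_H^2\le\delta^0\le2\delta\lesssim\Delta$. Hence (3.2) gives $1+\|\mu\|\lesssim\|Hd^0\|\lesssim(T\Delta)^{1/2}$. For large $k$ we obtain

$$T_+\le T+C(T\Delta)^{1/2}-1\le(1+C^2\Delta)T.$$

As $\sum\Delta_k<\infty$, the sequence $T_k$ is again bounded.

So in the convex case each rule yields a KKT accumulation point, which is a global minimizer. By descent, all accumulation points have the same objective value. □

**Proof of Proposition 3.4.**

All accumulation points have value $f(x^*)$, so some closed ball $B$ about $x^*$ contains no other accumulation point. Suppose that $x_k\notin B$ infinitely often. Then there is a subsequence with $x_k\notin B$ and $x_{k+1}\in B$, along which $x_k\to\bar x\ne x^*$ and $x_{k+1}\to x^*$. The point $\bar x$ is not a KKT point. Proposition 3.1 gives $s_k\to0$ along the subsequence, a contradiction. □

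Four lemmas prepare the proof of Proposition 3.5. The assumptions of Section 3.2 are in force through the proof of Theorem 3.6. For $x\in X$ put

$$z=x-x^*,\qquad e=\|z\|,\qquad v=\sum_j\mu_j^*|g_j(x)|,\qquad F=f(x)-f(x^*).$$

Let $g_*(x)$ be the vector with components $g_j(x)$, $j\in I^*$, so that $\|g_*\|\asymp v$. By A3 and A5, the matrix

$$J=\begin{pmatrix}W&R_*\\R_*^T&0\end{pmatrix}$$

is nonsingular.

**Lemma A.1.** The following hold uniformly for $x\in X$ near $x^*$.

(a) For every $\mu$ supported on $I^*$, $\ e+\|\mu-\mu^*\|\lesssim\|\nabla_xL(x,\mu)\|+v$.

(b) $F=\frac12\langle z,Wz\rangle+v+O(e^3)$ and $F\asymp e^2+v$.

(c) The map $\lambda(\cdot)$ is Lipschitz and supported on $I^*$, with $\lambda(x^*)=\mu^*$. Moreover $\|d^1\|\lesssim e$, $\ \omega\asymp F$ and $\|R^Td^1\|\lesssim F$.

*Proof.* The vector $(\nabla_xL(x,\mu),g_*(x))$ equals $J(z,(\mu-\mu^*)_{I^*})$ up to an error $O(e(e+\|\mu-\mu^*\|))$. This gives (a).

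The expansion in (b) follows from $f=L(\cdot,\mu^*)+v$. Since $\|R_*^Tz\|\lesssim v+e^2$, it implies $F=\frac12\langle z,G_*z\rangle+v+o(e^2+v)$, which gives the rest of (b).

As $x\to x^*$, both $d^1$ and $\omega$ tend to zero. Hence $\kappa_j=0$ for the constraints outside $I^*$, and by (2.3) and A3, $\kappa\to(1,\mu^*)/(1+\|\mu^*\|_1)$. The remaining weights are therefore positive, and $(d^1,\omega,\kappa)$ solves the square linear system

$$d^1+\kappa_0\nabla f+R\kappa_{I^*}=0,\qquad\kappa_0+\sum_{j\in I^*}\kappa_j=1,\qquad\langle\nabla f,d^1\rangle+\omega=0,\qquad R^Td^1+\omega\mathbf 1=-g_*.$$

This system is nonsingular at $x^*$. Indeed, a solution of the homogeneous system has $\|d^1\|^2=\omega(\kappa_0+\sum\kappa_j)=0$, so $\omega=0$. Then $\kappa_{I^*}=\kappa_0\mu^*_{I^*}$, and $\kappa=0$ because the weights sum to zero.

Hence $d^1$, $\omega$, $\kappa$ and $\lambda_j=\kappa_j/\kappa_0$ are Lipschitz near $x^*$, and $\|d^1\|\lesssim e$. Since $\nabla_xL(x,\lambda)=-d^1/\kappa_0$, part (a) gives $e\lesssim\|d^1\|+v$. Thus $\omega\asymp\|d^1\|^2+v\asymp F$. The last equation of the system bounds $R^Td^1$. □

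By descent and part (b), $e_k$, $e_{k+1}$ and $\|s_k\|$ are all $O(F_k^{1/2})$. We do not yet know that $d_k\to0$.

**Lemma A.2.** We have $\delta\ge(1-\rho)\delta^0+\rho\omega$ and

$$\delta\gtrsim\frac{F}{1+\|H\|},\qquad\rho\gtrsim\|d\|^{11/5},\qquad t\gtrsim\min\Big\{\frac{\delta}{\|d\|},\frac{\rho\omega}{\|d\|^2}\Big\}.\tag{A.4}$$

Consequently $t\|d\|\gtrsim\|d\|^{11/5}F$. On any set of iterations where $\delta\gtrsim F$, we also have $\Delta\gtrsim F^{11/5}$.

*Proof.* The first claim follows from $\langle\nabla f,d^1\rangle\le-\omega$.

For $u=1/(1+\|H\|)$, the vector $ud^1$ is feasible in (2.5). Its objective value is at most $-u\omega/2$, because $\|d^1\|^2\le\omega$. The optimal value is at least $-\delta^0$. So $\delta^0\ge u\omega/2$, which gives the bound on $\delta$. The bound on $\rho$ follows from A4 and $\|d\|\lesssim\min\{1,\|d^0\|\}$.

For a trial step $u\in(0,1]$ we have the identity

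$$g_j+\langle\nabla g_j,ud+u^2\tilde d\rangle=(1-u)g_j+(u-u^2)(g_j+\langle\nabla g_j,d\rangle)+u^2(g_j+\langle\nabla g_j,D\rangle).\tag{A.5}$$

Here $g_j+\langle\nabla g_j,d\rangle\le-\rho\omega$. Also $g_j+\langle\nabla g_j,D\rangle\le C\|d\|^2$, whether or not the correction is accepted. With $x(u)=x+ud+u^2\tilde d$, it follows that

$$g_j(x(u))\le-(u-u^2)\rho\omega+Cu^2\|d\|^2,\qquad f(x(u))\le f-u\delta+Cu^2\|d\|.$$

Since $\delta/\|d\|$ is bounded, this gives the bound on $t$.

From $\delta\ge\rho\omega$ and $\|d\|\lesssim1$ we get $t\|d\|\gtrsim\rho\omega\gtrsim\|d\|^{11/5}F$. Finally, if $\delta\gtrsim F$, then $\|d\|\gtrsim F$. Thus $t\gtrsim\min\{F,\|d\|^{1/5}F\}\gtrsim F^{6/5}$ and $\Delta\gtrsim F^{11/5}$. □

Define

$$G_k=\nabla^2_{xx}L(x_k,\lambda(x_k))+\gamma R(x_k)R(x_k)^T.$$

By Lemma A.1, $\|G_{k+1}-G_k\|\lesssim\|s_k\|$ and $\|G_k-G_*\|\lesssim F_k^{1/2}$. Fix $K\ge2$ so that the eigenvalues of $G_*$, and of $G_k$ for large $k$, lie in $[2/K,K/2]$. Call an iteration *regular* if

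$$\|Hs\|\le K\|s\|\quad\text{and}\quad\langle s,Hs\rangle\ge\|s\|^2/K.$$

Call it *short* if $t\le1/(8K^2)$, and *long* otherwise. On short iterations $\frac12\|d\|\le\|w\|\le2\|d\|$.

**Lemma A.3.** On regular short iterations, $\|s\|\lesssim\Delta F^{-1/2}$ and $\Delta\gtrsim F^{11/5}$. On regular long iterations, $\Delta\gtrsim F^{21/10}$.

*Proof.* We first show that there is $\epsilon_0>0$ with the following property. If an iteration is regular, $\rho\le\frac12$ and $\|d\|^2\le\epsilon_0\omega$, then

$$\delta\ge\omega/8\ \text{ if } b<1,\qquad\Delta\ge\omega/8\ \text{ if } b=1.\tag{A.6}$$

The left side of (A.3) is at most $2K\|d^1\|\|d\|\le2K\epsilon_0^{1/2}\omega$. Its right side is at least $\omega/2+\sum_j\bar\mu_j(\omega-|g_j|)$. For small $\epsilon_0$ we get

$$\sum_j\bar\mu_j|g_j|\ge\omega\big(\tfrac14+\|\bar\mu\|_1\big).\tag{A.7}$$

If $b=1$, then $s=D$ and $\bar\mu=\tilde\mu$. By (A.2),

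$$\Delta\ge\sum_j\bar\mu_j|g_j|-C\|d\|^2(1+\|\bar\mu\|_1),$$

which is at least $\omega/8$ for small $\epsilon_0$.

If $0<b<1$, then (A.1) and the constraints of (2.6) give

$$-\langle\nabla f,D\rangle=\langle Hd^0,D\rangle+\sum_j\mu_j\langle\nabla g_j,D\rangle\le\|D\|_H^2+\delta^0+\sum_j\mu_j\pi_j.$$

Comparison with (A.2) yields $\sum_j\tilde\mu_j|g_j|\le\delta^0+C\|d\|^2(\|\mu\|_1+\|\tilde\mu\|_1)$. Since $\sum_j\mu_j|g_j|\le\delta^0$ and $a\ge(1-\beta)/2$, we obtain

$$\sum_j\bar\mu_j|g_j|\le\delta^0+C\|d\|^2\|\bar\mu\|_1.$$

This also holds if $b=0$. With (A.7) and small $\epsilon_0$, it implies $\delta^0\ge\omega/4$. This proves (A.6).

Now consider a regular short iteration. By (3.1),

$$\|w\|_H^2\le(1-\rho)\|d^0\|_H\|w\|_H+tK\|D\|\|w\|+\rho K\|d^1\|\|w\|.$$

As $\|D\|\le4\|w\|$, the middle term is at most $\|w\|^2/(2K)\le\frac12\|w\|_H^2$. Hence

$$\|w\|\lesssim(1-\rho)\|d^0\|_H+\rho\|d^1\|\lesssim\delta^{1/2}.$$

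We claim that $\delta\gtrsim\omega$. This is clear if $\rho>\frac12$. It follows from the last display if $\|d\|^2>\epsilon_0\omega$, and from (A.6) in the remaining case. So $\delta\gtrsim F$ and $\|s\|\lesssim t\delta^{1/2}\lesssim\Delta F^{-1/2}$. Lemma A.2 gives $\Delta\gtrsim F^{11/5}$.

On a regular long iteration, $\Delta\gtrsim\delta\ge\rho\omega$. If $\|d\|^2>\epsilon_0\omega$, then $\rho\gtrsim F^{11/10}$ by (A.4), and the claim follows. Otherwise $\Delta\gtrsim F$, either because $\rho>\frac12$ or by (A.6). □

We use the function of Byrd and Nocedal [4],

$$\psi(H,G)=\operatorname{tr}(G^{-1}H)-\log\det(G^{-1}H),$$

first with a fixed reference matrix and then, as in [22], with a moving one. Let $G$ and $G'$ have eigenvalues in $[2/K,K/2]$. From $u-\log u\ge\max\{1,u/2\}$ we get

$$1+\operatorname{tr}H\lesssim\psi(H,G),\qquad\psi(H,G')\le(1+C\|G'-G\|)\,\psi(H,G).\tag{A.8}$$

**Lemma A.4.** For such a matrix $G$, put $\epsilon=\|y-Gs\|/\|s\|$ and $\xi=\|(H-G)s\|/\|s\|$. There are positive constants $\epsilon_1,C_1,C_2$, depending only on $K$, such that for $\epsilon\le\epsilon_1$ the update (2.9) satisfies

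$$\psi(H_+,G)\le\psi(H,G)+C_1\epsilon^2-C_2\min\{1,\xi^2\}.$$

*Proof.* The update is invariant under linear changes of variables and under a common scaling of $s$ and $y$. We may therefore take $G$ to be the identity and $\|s\|=1$. This changes $\epsilon$ and $\xi$ by bounded factors. For a vector $p$ with $q=\langle s,p\rangle>0$, define

$$\Phi(p)=\frac{\|p\|^2}{q}-\log q-1=(q-1-\log q)+\frac{\|p-qs\|^2}{q}.$$

The first expression shows that $\Phi$ is convex. The second shows that $\Phi(p)\gtrsim\min\{1,\|p-s\|^2\}$, and that $\Phi(p)\lesssim\|p-s\|^2$ for $p$ near $s$. Since $\det H_+=\det H\cdot\langle s,r\rangle/\langle s,Hs\rangle$,

$$\psi(H_+,G)-\psi(H,G)=\Phi(r)-\Phi(Hs)\le\theta\big(\Phi(y)-\Phi(Hs)\big).$$

For small $\epsilon$ we have $\langle s,y\rangle>0$, so $\theta\in[0.8,1]$. □

**Proof of Proposition 3.5.**

Call an iteration an *update* if (2.8) holds and a *skip* otherwise.

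*Step 1. Errors in the gradient differences.* We have $y=G_ks-\gamma RR^Ts+O(\|s\|^2)$ and

$$N\asymp\|R^Ts\|\lesssim v+v_++\|s\|^2\lesssim F.$$

If $\gamma>0$, then $\eta>0$, and on updates $N^{4/3}\lesssim\|s\|^2$. In that case $N^2/\|s\|^2\lesssim N^{2/3}\lesssim\min\{\|s\|,F^{2/3}\}$. So, whatever the value of $\gamma$, updates satisfy

$$\frac{\|y-G_ks\|^2}{\|s\|^2}\lesssim\min\{\|s\|,F^{2/3}\},\qquad\frac{\|y-G_*s\|^2}{\|s\|^2}\lesssim E:=F+\min\{\|s\|,F^{2/3}\}.\tag{A.9}$$

On every late iteration, $\langle s,y\rangle\ge\|s\|^2/K-C\gamma N^2$. Thus there are no late skips if $\eta=0$. If $\eta>0$, then

$$\|s\|^{3/2}\lesssim\|R^Ts\|\quad\text{on skips.}\tag{A.10}$$

*Step 2. A weak bound on the matrices.* We use repeatedly the inequality

$$\sum_{i=l}^{k-1}\Delta_iF_i^{-p}\le\int_{F_k}^{F_l}u^{-p}\,du\qquad(p>0).\tag{A.11}$$

Its right side is bounded if $p<1$, and is $O(F_k^{1-p})$ if $p>1$.

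On an iteration that is not regular, $\xi\ge1/K$ both for $G=G_*$ and for $G=G_k$. By Lemma A.4 and (A.9), for large $k$ the quantity $\psi(H_k,G_*)$ can increase only on regular updates, and then by $O(E)$. Lemma A.3 gives

$$E\lesssim\Delta F^{-6/5}\ \text{ on regular short iterations},\qquad E\lesssim F^{2/3}\lesssim\Delta F^{-43/30}\ \text{ on regular long ones}.$$

By (A.11) and (A.8), $\|H_k\|\lesssim F_k^{-13/30}$.

This bound can be improved. By (A.4), every long iteration now has $\Delta\gtrsim\delta\gtrsim F^{43/30}$, and hence

$$E+\|s\|\lesssim F^{1/2}\lesssim\Delta F^{-14/15}.$$

So $E$ and $\|s\|$ are summable over all long iterations. Summing the increments of $\psi$ again, we obtain

$$\|H_k\|\lesssim\psi(H_k,G_*)\lesssim F_k^{-1/5},\qquad\delta_k\gtrsim F_k^{6/5}.\tag{A.12}$$

*Step 3. The sum of $\|s_k\|$ over all regular iterations and all skips is finite.* Step 2 covers the long iterations. Lemma A.3 and (A.11) cover the regular short ones. It remains to treat short skips.

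We first show that $a\|R^Td^0\|\lesssim F$. Consider the iterations with $a>0$. There $\rho<1$, so $d^0$ is bounded, and

$$\delta^0=-\langle\nabla_xL(x,\mu^*),d^0\rangle+\sum_j\mu_j^*\langle\nabla g_j,d^0\rangle\le Ce\|d^0\|+v\tag{A.13}$$

gives $\delta^0\lesssim F^{1/2}$. By (A.1) and (A.12), $\|Hd^0\|^2\le\|H\|\delta^0\to0$, and $\mu_j\to0$ for $j\notin I^*$. Lemma A.1(a), applied to the part of $\mu$ supported on $I^*$, shows that $\mu\to\mu^*$. The constraints in $I^*$ are therefore active in (2.5). Thus $R^Td^0=-g_*=O(F)$, as required.

On a short iteration, $b\|R^TD\|\lesssim t\|w\|=\|s\|$. With (3.1) and Lemma A.1(c), this gives $\|R^Tw\|\lesssim F+\|s\|$. Dividing (A.10) by $t$, we find that short skips satisfy

$$\|s\|^{1/2}\|w\|\lesssim F+\|s\|.$$

If $\|s\|\ge F$, then $\|w\|\lesssim\|s\|^{1/2}\lesssim F^{1/4}$. If $\|s\|<F$, then $\|s\|\|w\|^2\lesssim F^2$, while $\|s\|\gtrsim\|w\|^{11/5}F$ by Lemma A.2. In both cases $\|w\|\lesssim F^{5/21}$. By (A.12),

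$$\|s\|=t\|w\|\lesssim\frac{\Delta\|w\|}{\delta}\lesssim\Delta F^{5/21-6/5}=\Delta F^{-101/105},$$

which is summable by (A.11).

*Step 4. A moving reference matrix.* Put $\psi_k=\psi(H_k,G_k)$. Let $\zeta_k=\min\{1,\|(H_k-G_k)s_k\|^2/\|s_k\|^2\}$ on updates, and $\zeta_k=0$ on skips. Lemma A.4, the first estimate in (A.9), and (A.8) give

$$\psi_{k+1}\le\psi_k+C\|s_k\|\psi_k-C_2\zeta_k.$$

By (A.8) and (A.12), $\|s_k\|\psi_k\lesssim F_k^{3/10}\to0$. On updates that are not regular, $\zeta_k\ge K^{-2}$, so the middle term is eventually at most $\frac12C_2\zeta_k$. On all other iterations $\|s_k\|$ is summable, by Step 3. Hence

$$\psi_{k+1}\le(1+\sigma_k)\psi_k-\tfrac12C_2\zeta_k,\qquad\sigma_k\ge0,\quad\sum_k\sigma_k<\infty.$$

It follows that $\psi_k$ is bounded and $\sum\zeta_k<\infty$. The first fact bounds $H_k$ and $H_k^{-1}$. The second, together with $G_k\to G_*$, gives $\|(H_k-G_*)s_k\|=o(\|s_k\|)$ on updates. □

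**Proof of Theorem 3.6.**

*The directions.* Relation (A.13) is valid at every iteration. With Proposition 3.5 it gives $\|d^0\|^2\lesssim e\|d^0\|+v$, so $d^0\to0$. Hence $\mu$ is eventually supported on $I^*$, and $\mu\to\mu^*$ by Lemma A.1(a). Therefore

$$Hd^0+R(\mu-\mu^*)_{I^*}=-\nabla_xL(x,\mu^*),\qquad R^Td^0=-g_*.\tag{A.14}$$

The matrix of this system has a uniformly bounded inverse, so $\|d^0\|+\|\mu-\mu^*\|\lesssim e$. Conversely, $e\lesssim\|Hd^0\|+v\lesssim\|d^0\|$. Thus $\|d^0\|\asymp e$ and $d=d^0+O(e^3)$.

Add $(\pi_j)_{j\in I^*}=O(e^2)$ to the right side of the second equation in (A.14). The solution changes by $O(e^2)$, so its multipliers stay positive and the other constraints stay inactive. It therefore gives the solution of (2.6). Consequently the correction is accepted, $\tilde d=O(e^2)$ and $w=d^0+O(e^2)$.

*The arc.* By A2′, $\pi_j=-\|d\|^\tau-\frac12\langle d,\nabla^2g_j\,d\rangle+O(e^3)$. The right side of (A.5) is at most $u^2\pi_j$, with equality if $u=1$ and $j\in I^*$. Since $\tau<3$,

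$$g_j(x+ud+u^2\tilde d)\le u^2\big(-\|d\|^\tau+O(e^3)\big)<0\qquad\forall u\in(0,1].$$

So the whole arc is feasible. Denote quantities at $x+D$ by a hat. Then

$$\hat v\lesssim e^\tau,\qquad\hat e\lesssim e.\tag{A.15}$$

Also

$$f(x+ud+u^2\tilde d)\le f-u\delta+Cu^2e^2,\tag{A.16}$$

and $\delta\gtrsim F\gtrsim e^2$ by (A.4). Hence $t\gtrsim1$ and $\|s\|\asymp e$.

*Updates.* Proposition 3.5 gives $Hd^0=G_*d^0+o(e)$. Substituting in (A.14), we find a vector $p$ such that $J(z+d^0,p)=o(e)$. Thus $d^0=-z+o(e)$ and $\hat e=o(e)$. By (A.15) and Lemma A.1(b), $\hat F=o(e^2)=o(F)$. The equality in (A.13) gives

$$\delta=\delta^0+O(e^3)=\langle z,Wz\rangle+v+o(e^2)=2F-v+o(e^2)\le(2+o(1))F.$$

Since $\alpha<\frac12$, eventually $F-\hat F\ge\alpha\delta$. So $t=1$, $e_+=o(e)$ and $F_+=o(F)$.

*Skips.* By (A.10) and (A.14), $e^{3/2}\lesssim\|R^Ts\|\lesssim v+e^2$. Hence

$$e\lesssim v^{2/3},\qquad e^2\lesssim F^{4/3}=o(\delta).\tag{A.17}$$

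By (A.16), eventually $t=1$. By (A.15), $F_+\lesssim e^2=o(F)$.

*Conclusion.* We have shown that $t_k=1$ for large $k$, that $F_{k+1}=o(F_k)$, and that $e_{k+1}\lesssim e_k$. If iteration $k+1$ is an update, then $e_{k+2}=o(e_{k+1})=o(e_k)$. If it is a skip, then (A.17), (A.15) and $\tau>2$ give

$$e_{k+2}\lesssim e_{k+1}\lesssim v_{k+1}^{2/3}\lesssim e_k^{2\tau/3}=o(e_k).$$

If $\eta=0$, all late iterations are updates, so $e_{k+1}=o(e_k)$. □

**Proof of Proposition 4.1.**

The notation of this proof is independent of the preceding ones. Write $x=(u,z)$. We seek $f(x)=z+h(u)$ and an orbit of unit steps $s=-H^{-1}\nabla f$ that repeats, up to scaling, every three iterations.

*One iteration.* Represent $H$ by $\langle x,Hx\rangle=Z(z+\zeta u)^2+Au^2$, with $Z,A>0$. Let $h'$ be the derivative of $h$ at the current point, and put

$$p=h'-\zeta,\qquad\phi=p^2Z/A,\qquad\ell=p(1+1/\phi).$$

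The first component of $s$ is $s^u=-p/A$, and $\langle s,Hs\rangle=(1+\phi)/Z$. Let $[q]$ denote the matrix $(q,1)^T(q,1)$. Then

$$H-\frac{Hss^TH}{\langle s,Hs\rangle}=\frac{Z}{1+1/\phi}\,[h'-\ell].$$

We can prescribe the ratio $\chi=\langle s,y\rangle/\langle s,Hs\rangle$ by choosing $h'_+=h'-\chi\ell$. If $\chi>1$ there is no damping, and

$$Z_+=\frac{Z}{1+1/\phi},\quad A_+=\chi(1+1/\phi)A,\quad p_+=(1-\chi)\ell,\quad\phi_+=\frac{(1-\chi)^2}{\chi}\phi,\quad s^u_+=\frac{1-\chi}{\chi}s^u.\tag{A.18}$$

*Three iterations.* Start with $Z_0=A_0=p_0=1$, so that $s_0^u=-1$, and take $\chi_0=-3$. Then $h_1'=h_0'+6$, $\theta_0=\frac15$ and $H_1=\frac12[h_0'-2]+\frac85[h_0'-\frac32]$. This gives

$$Z_1=\tfrac{21}{10},\qquad A_1=\tfrac2{21},\qquad p_1=\tfrac{160}{21},\qquad\phi_1=1280,\qquad s_1^u=-80.$$

Take $\chi_1\in[7,11]$, so that $\phi_2>6500$. Let $\chi_2>1$ solve $(\chi_2-1)^2/\chi_2=1/\phi_2$. Then $\chi_2<1.02$ and $\phi_3=1$. Put $\sigma=-s_3^u>0$ and $\Lambda=1/Z_3$. By (A.18),

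$$0.476<\Lambda<0.477,\qquad\sigma^2=\frac1{A_3Z_3}=\frac5{\chi_1\chi_2},\qquad(Z_3,A_3,p_3)=\Big(\frac1\Lambda,\frac{\Lambda}{\sigma^2},\frac\Lambda\sigma\Big).$$

At $\chi_1=7$ we have $\sigma^4>0.49>\Lambda$. At $\chi_1=11$ we have $\sigma^2<0.46<\Lambda$. By continuity, we can fix $\chi_1$ so that $\Lambda=\sigma^\nu$. Then $\sigma<0.832$.

The difference $\zeta_3-\zeta_0$ does not depend on $\zeta_0$, so we can choose $\zeta_0$ with $\zeta_3=(\Lambda/\sigma)\zeta_0$. Next choose $x_0$ so that $x_3=(\sigma u_0,\Lambda z_0)$. As $s_2^u=80-80/\chi_1$, this gives

$$u_0=\frac{1+80/\chi_1}{1-\sigma}<81,\qquad u_1=u_0-1\in(\sigma u_0,u_0),\qquad u_2=u_0-81<0.$$

The point, gradient and matrix at iteration 3 are now the images of those at iteration 0 under the scaling $(u,z,f)\mapsto(\sigma u,\Lambda z,\Lambda f)$. The unit step and the update (2.9) commute with this scaling, so the pattern can be continued indefinitely.

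*The objective.* The sets $\{\sigma^iu_l\mid i\in\mathbb Z\}$, $l=0,1,2$, are disjoint and do not contain zero. Using bump functions and their scaled copies, we can construct $h$ with the following properties: it is smooth away from zero, it satisfies $h(\sigma u)=\sigma^\nu h(u)$, and it has any prescribed values and first derivatives at $u_0,u_1,u_2$. We prescribe the derivatives found above. We choose the values so that $f(x_k)=M\Lambda^{k/3}$, where $M>0$ is a constant.

The $i$th derivative of $h$ is $O(|u|^{\nu-i})$. Thus $f$ satisfies A2 and is of class $C^i$ for $i<\nu$. Moreover $x_k\to0$ and $\nabla f(0)=(0,1)$.

*The algorithm follows the orbit.* Along the orbit, $\|d_k^0\|\lesssim\sigma^{k/3}$ and $d_k^1$ is bounded. Since $m=0$, the solution of (2.6) is $d_k^0-d_k=O(\|d_k^0\|^2)$. For large $k$ it is accepted, and the first trial point is $x_k+d_k^0$. Also

$$-\langle\nabla f(x_k),d_k\rangle\le\langle d_k^0,H_kd_k^0\rangle+\rho_k\|\nabla f(x_k)\|^2\le C\Lambda^{k/3},$$

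with $C$ independent of $M$. The actual decrease is $M(1-\Lambda^{1/3})\Lambda^{k/3}$, so (2.7) holds at $t=1$ if $M$ is large. Started from $(x_k,H_k)$ with $k$ large, the algorithm therefore generates the rest of the orbit.

Finally, add $\max\{0,\|x\|^2-B\}^4$ to $f$, with $B$ large. This ensures A1 and does not affect the run. □
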